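# OSCA: The Exact Label Cost of Provable FAR Control for LLM Safety

Claude

*Autonomous unpublished manuscript*

## Abstract

Input filters for large language models (LLMs) can control the false acceptance rate (FAR) from benign calibration data alone, provided that attacks avoid the most benign-looking scores and benign traffic does not drift. Unlabeled traffic cannot confirm either assumption. We determine how many labels it takes to do without them. We propose *OSCA*, which wraps any filter and sends a few inputs for audit. With high probability it keeps the malicious fraction of accepted inputs below a target at all times, against adaptive attackers, with no excess term and no loss of power. For every convex threat model, we then prove a dichotomy at nondegenerate stationary operating points. If unlabeled data can certify the filter, finitely many audits suffice. Otherwise the optimal number of audits among $T$ inputs is asymptotic to $\ln T\,\ln\ln T/I$, for an explicit information number $I$. The lower bound uses an attacker whose traffic, including the audit results, has exactly the same law as ordinary traffic.

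## 1. Introduction

Deployed LLMs are commonly protected by a detector that scores each input and blocks the suspicious ones. An operator wants to know what fraction of the admitted inputs is malicious. Hu et al. (2026) formalized this as online FAR control. Their method, OSCS, needs no malicious examples.

The OSCS guarantee has a term $C\epsilon_\lambda$ that does not vanish, where $\epsilon_\lambda$ measures how often attacks receive very benign scores. An attacker who imitates benign scores makes this term large, and the defender sees nothing unusual. The guarantee also assumes fixed benign and malicious score laws. Hu et al. name adaptive attacks and distribution shift as open directions.

Protection against imitation requires labels, for instance from human review. We ask how many. Two difficulties arise. The first is **an unlimited number of attempts**: the attacker can start an attack, watch the audits, withdraw, and try again. The second is **an unknown operating point**: the defender must be safe on every stream, yet spend no more than necessary on the stream it actually faces.

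We answer the question with **OSCA** (**O**nline **S**election with **C**ertifying **A**udits) and a matching lower bound. Our contributions are as follows.

- **Problem formulation:** We express the defender's assumptions as a convex set of laws. This covers the assumptions of OSCS, bounded benign drift, and no assumptions at all.
- **Methodology and theory:** OSCA controls the realized FAR at all times. On stationary traffic that cannot be certified without labels, it uses at most $(1/I+\varepsilon+o(1))\ln T\ln\ln T$ audits. At interior operating points, no safe rule improves the rate or the constant $1/I$. If past inputs can be stored and audited later, the optimal order drops to $\ln T$.
- **Consequences for OSCS:** When the benign score law is trusted, it is optimal to audit the *most benign-looking* inputs. Imperfect separation then raises the audit cost and adds nothing to the FAR.

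The results are theoretical, and the cost bounds are asymptotic.

## 2. Related Work

**Selection without Labels** OSCS belongs to a line of online methods based on local false discovery rates (Gang et al., 2023; Ao et al., 2024), which need known or consistently estimated posteriors. Blanchard et al. (2010) showed that benign and unlabeled samples do not identify the contamination level without a further assumption. Methods that are valid on adversarial streams typically rely on continual feedback (Gibbs & Candès, 2021; Humbert et al., 2025).

**Sampling Inspection** Bounding the defective fraction of an output stream by random inspection goes back to Dodge (1943) and Wald & Wolfowitz (1945), who studied the long-run *fraction* inspected. In our setting that fraction tends to zero. Cao (2026) studies the cost of selective labeling when monitoring for a change in risk.

The closest result we know is by Ben-Eliezer & Yogev (2020). They show that a reservoir sample of size $O(\ln\ln T)$ stays representative at all times against an adaptive adversary. The order of our upper bound is therefore to be expected. What we add is that this order is necessary for every adaptive audit rule, even on i.i.d. traffic, together with the exact constant for each threat model.

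**Techniques** Our constant is in the tradition of Lai & Robbins (1985) and Graves & Lai (1997). Our tests use betting supermartingales (Waudby-Smith & Ramdas, 2024). The attacker in the lower bound manages the defender's posterior, as in repeated games with incomplete information (Aumann & Maschler, 1995).

## 3. Preliminaries

### 3.1. Notation

Input $t$ has a hidden label $\delta_t\in\{0,1\}$, with $1$ meaning malicious. It also has an observed *cell* $W_t$ in a finite set $\mathcal W$, such as the bin of its detection score. For a law $Q$ on $\mathcal W\times\{0,1\}$, write $Q[f]$ for the mean of $f$, $Q(w)$ for the mass of cell $w$, and $Q_w=Q(\delta=1\mid W=w)$. The Bernoulli relative entropy is $\mathrm{kl}(p,q)$.

### 3.2. Attacker Framework

**General Framework** A *threat model* is a closed convex set $\mathcal P$ of laws on $\mathcal W\times\{0,1\}$, known to the defender. In round $t$ the attacker chooses $Q_t\in\mathcal P$, and $(W_t,\delta_t)$ is drawn from $Q_t$. The choice may depend on private randomness and on all earlier rounds, including their audits.

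**Instantiations**

- **No assumptions.** $\mathcal P_{\rm all}$ contains every law, so cells and labels are arbitrary.
- **Trusted benign law.** $\mathcal P_F$ contains the laws with $Q(\cdot,0)=\pi F$ for some $\pi\in[0,1]$. The poison rate and the malicious law may change in every round. Letting $F$ range over a closed convex set accounts for calibration error or bounded benign drift.
- **Separation.** The separation assumption of OSCS adds to $\mathcal P_F$ the linear constraint $Q(W\in\mathcal W_0,\delta=1)\le\epsilon_\lambda Q(\delta=1)$, where $\mathcal W_0$ contains the most benign-looking cells.

### 3.3. Defender's Capacity and Objective

Before round $t$, a *base filter* chooses a set $A_t\subseteq\mathcal W$ that it proposes to accept. After seeing $W_t$, the defender may *audit* the input, which reveals $\delta_t$. It then accepts or rejects. Past inputs are not kept, so they cannot be audited later.

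Let $N_T$, $R_T$ and $V_T$ count the audited, accepted, and accepted malicious inputs in the first $T$ rounds. Fix $\alpha,\rho\in(0,1)$. A rule is **safe** if, for every attacker,

$$\Pr\big(V_T\le\alpha R_T\ \text{ for all }T\big)\ge1-\rho. \tag{1}$$

The FAR of Hu et al. is $\mathbb E[V_T/(R_T\vee1)]$. For a safe rule it is at most $\alpha+\rho$ at every $T$.

Rejecting everything is safe, so lower bounds need a power requirement. A rule **follows** $A$ on a sample path if its decision differs from "accept exactly when $W_t\in A$" in only $o(T)$ of the first $T$ rounds.

## 4. Methodology

We first measure how much an audit can reveal. We then link audits to FAR control and assemble the algorithm.

### 4.1. The Information Number

Fix a set $A$ and a law $P\in\mathcal P$ that gives every cell positive mass. Define

$$g(w,y)=\mathbf 1\{w\in A\}(y-\alpha),\qquad \mathcal P_P=\{Q\in\mathcal P: Q(w)=P(w)\text{ for all }w\},\qquad G(P)=\max_{Q\in\mathcal P_P}Q[g].$$

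The laws in $\mathcal P_P$ cannot be told apart from $P$ without labels. If $G(P)>0$, one of them makes the filter violate its target.

An attack aimed at time $T$ is described by a measurable path $x\mapsto Q_x\in\mathcal P_P$, where $Q_x$ is played at time $xT$. The **information number** is

$$I(P)=\inf\left\{\max_{w\in\mathcal W}\int_0^1\mathrm{kl}(P_w,Q_{x,w})\,\frac{dx}{x}\ :\ \int_0^1Q_x[g]\,dx\ge0\right\}. \tag{2}$$

Damage accumulates in ordinary time, which gives $dx$. Audits are spread evenly over logarithmic time, which gives $dx/x$.

### 4.2. Link to FAR Control

Let $g_t=\mathbf 1\{W_t\in A_t\}(\delta_t-\alpha)$. The *slacks* of the base filter and of the defender are

$$S_T=-\sum_{t\le T}g_t,\qquad \tilde S_T=\alpha R_T-V_T .$$

OSCA accepts an input exactly when $W_t\in A_t$ and no audit has found it malicious. This has three consequences:

- Each increment of $\tilde S$ is at least the corresponding increment of $S$.
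- Each increment of $S$ is at least $-1$.
- In an audited round, the increment of $\tilde S$ is known and nonnegative.

A certified slack of $U$ therefore makes the next $\lfloor U\rfloor$ rounds safe. When no slack is certified, auditing is always safe.

### 4.3. Implementation

**Plans** A plan is an audit schedule together with a test that certifies slack. It consists of:

- a set $A$, integers $m,M\ge1$, and a budget $\kappa\in\{\varepsilon,2\varepsilon,\dots\}$;
- rational numbers $\mu\ge0$ and $\tau$;
- rational-valued functions $a(w)\ge0$, $h_i(w)$ and $b_i(w,y)>0$, for $i=1,\dots,M$.

Put

$$x_i=e^{-i/m},\qquad \lambda_i=x_{i-1}-x_i,\qquad \gamma=2(e^{1/m}-1),\qquad \sigma=x_M+\gamma .$$

We require

$$\tau>1+\mu\sigma,\qquad Q\big[\mu\lambda_i g-h_i+a(b_i-1)\big]\le0\quad\text{for all }Q\in\mathcal P\text{ and all }i. \tag{3}$$

There are countably many plans, and we fix an enumeration. A plan is **valid at** a law $P$ if

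$$m\,P[a]<\kappa,\qquad \sum_{i=1}^MP[a\ln b_i-h_i]>\tau. \tag{4}$$

This is an open condition on $P$.

**Running a plan** Let $t_0=0$ and $t_k=\lceil e^{k/m}\rceil$. *Slab* $j$ is the set of rounds in $(t_{j-1},t_j]$. For a nonempty slab, put $s_j=\ln j/(t_j-t_{j-1})$. In round $t$ of slab $j$, the plan requests an audit when $\xi_t=\mathbf 1\{u_t\le s_ja(W_t)\}$ equals one. Here $u_t$ is a fresh uniform variable.

*Window* $k$ consists of slabs $k,k-1,\dots,k-M+1$, and slab $j=k-i+1$ has *age* $i$ in it. Define

$$Y_k=\sum_{i=1}^M\ \sum_{t\in\text{slab }k-i+1}\big(\xi_t\ln b_i(W_t,\delta_t)-s_{k-i+1}h_i(W_t)\big).$$

Test $k$ *passes* if $k\ge k_0$, the plan was active throughout the window, and $Y_k\ge\tau\ln k$. The starting index $k_0$ depends on the plan and comes from Lemma A.5. A passed test asserts that $S_{t_k}\ge\gamma t_k$.

**Choosing a plan** Round $t$ is also audited with probability $1/t$, for exploration. Suppose $n$ exploration samples have been collected. Let $\mathcal C_n$ be the set of laws within sup-distance $n^{-1/4}$ of their empirical law. Among the first $n$ plans, consider those that have $A=A_t$ and are valid on all of $\mathcal C_n$. The *active* plan is the one of least budget, with ties broken by index. If there is none, no plan is active.

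**The ledger** A nearly optimal test sometimes fails by chance. Auditing everything after each failure would be far too costly. Instead, a ledger keeps a lower bound $U$ on $\tilde S$ and covers such periods by sampling. Its parameters are

$$\epsilon_n=\frac1{\ln(n+2)},\qquad c_n=3\epsilon_n^{-2}\ln(8n^2/\rho).$$

---

**Algorithm 1** Overall Procedure of OSCA

**Require:** threat model $\mathcal P$, levels $\alpha$ and $\rho$, accuracy $\varepsilon$, and a base filter.

**In each round $t$:**

1. Determine the active plan and observe $W_t$.
2. Audit if exploration, the active plan, or the ledger requests it. The three use independent coins.
3. Accept if $W_t\in A_t$ and the input was not found malicious.
4. If $t=t_k$ for the active plan, run test $k$.

**Ledger:** Start with $U=0$ and $t=0$. Whenever a step ends after round $t$, take the first of these steps that applies.

- *Free step.* If $t_k\le t<t_{k+1}$ for a passed test $k$ (the latest, if there are several), request no audit in round $t+1$. Set $U=\gamma t_k-(t+1-t_k)$.
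- *Review step.* If $U<1$, audit round $t+1$ and add its increment of $\tilde S$ to $U$.
- *Block step.* Suppose this is the $n$-th block. In each of the next $d=\lfloor U\rfloor$ rounds, request an audit with probability $p=\min(1,c_n/d)$. Let $\hat S$ be the sum of $-g_s/p$ over the requested rounds. Set $U\leftarrow\max(0,\,U+\hat S-\epsilon_nd)$.

---

### 4.4. Extension to Stored Inputs

Some deployments keep logs and can audit old inputs. Appendix B treats this case. It also bounds the cost on streams that are not stationary.

## 5. Theoretical Analysis

Safety needs nothing beyond the threat model. The following assumptions describe only the traffic on which we measure cost.

**Assumption 5.1** (Operating point). The pairs $(W_t,\delta_t)$ are i.i.d. from a law $P\in\mathcal P$. Every cell has positive mass, and $\Delta:=-P[g]>0$.

*Remark* 5.2. The last condition says that the filter $A$ does meet its target on this traffic, with some margin. OSCA is not told $P$ or $\Delta$.

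**Assumption 5.3** (Interior point). $P$ lies in the relative interior of $\mathcal P_P$.

*Remark* 5.4. For $\mathcal P_{\rm all}$, this says that $0<P_w<1$ in every cell. It is used only for the sharp lower bound.

**Theorem 5.5** (FAR control). *For every threat model and base filter, Algorithm 1 is safe. It accepts every benign input that the base filter accepts.*

**Theorem 5.6** (Exact audit cost). *Let Assumption 5.1 hold.*

*(i) If $G(P)<0$, there is a safe rule that almost surely follows $A$ and audits finitely many inputs.*

*(ii) If $G(P)>0$, then $0<I(P)<\infty$. Almost surely on the event that $A_t=A$ for all large $t$, Algorithm 1 follows $A$ and*

$$\limsup_{T\to\infty}\frac{N_T}{\ln T\,\ln\ln T}\le\frac1{I(P)}+\varepsilon .$$

*(iii) If $G(P)>0$ and Assumption 5.3 holds, then every safe rule, even one designed for $P$, satisfies*

$$\Pr\left(\text{the rule follows }A\ \text{ and }\ \liminf_{T\to\infty}\frac{N_T}{\ln T\,\ln\ln T}<\frac1{I(P)}\right)\le\rho .$$

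*Remark* 5.7. An attack must occupy a constant fraction of the history, so there are about $\ln T$ occasions for one. Part (iii) shows that the attacker can keep trying without being noticed. The defender must therefore make the error probabilities of these occasions summable, which costs the factor $\ln\ln T$.

The bound $\rho$ in (iii) cannot be replaced by zero, since a safe rule may, with a small probability, never audit. We do not settle the borderline case $G(P)=0$.

**Theorem 5.8** (Arbitrary streams and stored inputs).

*(i) The ledger alone, without plans or exploration, is safe. Against every attacker, almost surely on $\{\liminf_t S_t/t>0\}$, it uses $O(\ln T(\ln\ln T)^3)$ audits.*

*(ii) If past inputs may be audited, there is a safe rule that accepts the same benign inputs and uses $O(\ln T)$ audits almost surely on that event.*

*(iii) Let Assumption 5.1 hold with $G(P)>0$. Consider a rule that follows $A$ almost surely and may audit past inputs. If it satisfies (1) for every fixed sequence $Q_1,Q_2,\ldots\in\mathcal P$, then*

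$$\liminf_{T\to\infty}\frac{\mathbb EN_T}{\ln T}\ge\frac{\ln(1/\rho)}{I(P)} .$$

*If it only has FAR at most $\alpha+o(1)$, uniformly over such sequences, the lower limit is still positive.*

*Remark* 5.9. The constants in (i) and (ii) depend on the sample path. By (iii), order $\ln T$ is unavoidable even with secret audits, stored inputs, and the weaker criterion of Hu et al. Our proof of the additional factor $\ln\ln T$ uses that audits are immediate and become visible to the attacker.

## 6. Two Threat Models

For $0\le\ell<\alpha<1$, define

$$J(\ell,\alpha)=\inf\left\{\int_0^1\mathrm{kl}(\ell,p_x)\frac{dx}{x}:\ \int_0^1p_x\,dx\ge\alpha\right\}.$$

Jensen's inequality and $1/x\ge1$ give

$$J(\ell,\alpha)\ge\mathrm{kl}(\ell,\alpha)\ge\frac{(\alpha-\ell)^2}{2\alpha}. \tag{5}$$

**Corollary 6.1.** *Let Assumption 5.1 hold, and put $\ell=P(\delta=1\mid W\in A)$.*

*(a) Under $\mathcal P_{\rm all}$ we have $G(P)>0$. For every $w\in A$ for which the last argument below is less than one,*

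$$J(\ell,\alpha)\le I(P)\le\ln2\cdot\mathrm{kl}\Big(P_w,\ P_w+\frac{2(\alpha-\ell)}{P(w\mid A)}\Big).$$

*(b) Under $\mathcal P_F$ we have $G(P)>0$. Put $\ell_*=\min_wP_w$ and $\alpha_*=1-(1-\ell_*)(1-\alpha)/(1-\ell)$. Then*

$$I(P)=J(\ell_*,\alpha_*),\qquad \frac1{I(P)}\le\frac2{\alpha-\ell}+\frac{2\ell_*}{(\alpha-\ell)^2}.$$

*Assumption 5.3 holds exactly when $\ell_*>0$. Plans that audit only a cell attaining $\ell_*$ come arbitrarily close to the cost $1/I(P)$.*

*Proof.* In both models, $\mathcal P_P$ contains the law under which every input is malicious. Hence $G(P)>0$.

(a) The lower bound is in Lemma A.3. For the upper bound, raise $P_w$ by the stated amount for $x\in(1/2,1]$ and change nothing else.

(b) Let $L_w=1-P_w$. The set $\mathcal P_P$ consists of the laws with benign probabilities $sL_w$, where $0\le s\le1/(1-\ell_*)$. So $P$, which has $s=1$, is interior exactly when $\ell_*>0$.

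By data processing, $\mathrm{kl}(L_w,sL_w)$ is largest in a cell with the largest $L_w$. With $p_x=1-s_x(1-\ell_*)$, the constraint in (2) becomes $\int p_x\,dx\ge\alpha_*$. This proves the formula. The bound follows from (5) and $\alpha_*-\ell_*\ge\alpha-\ell$. Finally, moving all the weights $v_w$ in the proof of Lemma A.4 to that cell preserves (7). ∎

Under arbitrary drift, the cost grows quadratically in the inverse margin as soon as one accepted cell is mixed. A trusted benign law multiplies the quadratic term by $\ell_*$, the contamination of the cleanest cell. The reason is that a hidden attack must then imitate benign traffic in every cell, and it is easiest to expose where attacks are otherwise rarest.

## 7. Conclusion

We determined the label cost of online FAR control for convex threat models at nondegenerate operating points. Either unlabeled data certify the filter and finitely many audits suffice, or the cost is $\ln T\ln\ln T/I$. The sharp constant remains open at boundary points, with secret audits, and with stored inputs. OSCA searches an enumeration of plans, and we have not optimized its running time or its finite-sample cost.

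## Impact Statement

The guarantees assume that audits return correct labels and that the threat model is correct. The second requirement is automatic for $\mathcal P_{\rm all}$. FAR control still allows a fraction $\alpha$ of accepted inputs to be malicious.

# A. Proofs

Section A.1 collects standard tools. Section A.2 converts the information number into attacks and plans. Section A.3 analyzes the tests and the ledger, and proves Theorem 5.5. Section A.4 constructs the hidden attacker. Section A.5 proves Theorem 5.6.

## A.1. Useful Lemmas

**Lemma A.1** (Standard results).

*(a) (Freedman, 1975.) Suppose martingale differences are bounded by $b$ in absolute value, and their conditional variances sum to at most $v$. Then their sum is at least $z$ with probability at most $\exp(-z^2/(2v+2bz/3))$.*

*(b) (Ville's inequality.) A nonnegative supermartingale started at $x$ ever reaches $y$ with probability at most $x/y$.*

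*(c) (Fan et al., 1957.) Suppose finitely many real convex functions on a convex set are never all negative at one point. Then some nontrivial nonnegative combination of them is nonnegative on that set.*

*(d) (Sion, 1958.) Let $\Phi(z,Q)$ be continuous, concave in $z$ on a convex set, and convex in $Q$ on a compact convex set. Then $\sup_z\min_Q\Phi=\min_Q\sup_z\Phi$.*

**Lemma A.2.** *Suppose $\Pr(E_k)=O(k^{-c})$ for some $c\in(0,1)$. Then almost surely only $O(K^{1-c/2})$ of $E_1,\dots,E_K$ occur.*

*Proof.* The expected count is $O(K^{1-c})$. Apply Markov's inequality and the Borel–Cantelli lemma along $K=2^r$. ∎

## A.2. Lemmas for the Information Number

In this subsection, Assumption 5.1 holds and $G(P)>0$. Let $I_u$ be the value of (2) with the constraint $\int Q_x[g]\,dx\ge u$, so that $I=I_0$. Note that $Q\mapsto Q_w$ is affine on $\mathcal P_P$.

**Lemma A.3.** *We have $0<J(\ell,\alpha)\le I<\infty$, where $\ell=P(\delta=1\mid W\in A)$. The map $u\mapsto I_u$ is continuous at $0$. For every $I^+>I$ there are $m,M$ and $Q_1,\dots,Q_M\in\mathcal P_P$ such that*

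$$\zeta:=\sum_i\lambda_iQ_i[g]-x_M>0,\qquad \sum_i\mathrm{kl}(P_w,Q_{i,w})\le mI^+\quad\text{for all }w. \tag{6}$$

*Proof.* The maximum in (2) is at least the average with weights $P(w\mid A)$. Joint convexity of $\mathrm{kl}$ then gives $I\ge J(\ell,\alpha)$, which is positive by (5).

Let $Q^*$ attain $G(P)$. Consider the path equal to $P$ on $(0,\eta]$ and to $(1-\eta)Q^*+\eta P$ on $(\eta,1]$. Its cost is finite, and its integral $\int Q_x[g]\,dx$ tends to $G(P)$ as $\eta\to0$. So $I_u$ is finite for $u<G(P)$. It is convex in $u$, hence continuous at $0$.

By continuity, there is a path with cost below $I^+$ and integral $u>0$. Let $Q_i$ be its average over $(x_i,x_{i-1}]$. Jensen's inequality gives

$$\mathrm{kl}(P_w,Q_{i,w})\le\frac{x_{i-1}}{\lambda_i}\int_{x_i}^{x_{i-1}}\mathrm{kl}(P_w,Q_{x,w})\frac{dx}x .$$

Here $x_{i-1}/\lambda_i=(1-e^{-1/m})^{-1}\sim m$. So the second part of (6) holds for large $m$, whatever $M$ is. Also $\zeta\ge u-2x_M$, which is positive for large $M$. ∎

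**Lemma A.4** (Existence of plans). *For every budget $\kappa>1/I$, some plan with set $A$ and budget $\kappa$ is valid at $P$.*

*Proof.* **Step 1: Audit weights.** Choose $I^-<I$ and $\kappa'<\kappa$ with $\kappa'I^->1$. By Lemma A.3, choose $u>0$ with $I_{-u}>I^-$. Then choose $m,M$ with $3\sigma\le u$.

On $\mathcal P_P^M$, define

$$K_w=\frac1m\sum_i\mathrm{kl}(P_w,Q_{i,w}),\qquad D=\sum_i\lambda_iQ_i[g].$$

Consider the path equal to $Q_i$ on $(x_i,x_{i-1}]$ and to $P$ on $(0,x_M]$. It has cost $\max_wK_w$ and integral at least $D-\sigma$. Hence the convex functions $K_w-I^-$ and $-D-2\sigma$ are never all negative.

Apply Lemma A.1(c) on the set where all $K_w$ are finite. It gives $v_w\ge0$ and $\mu\ge0$, not all zero, with

$$\sum_wv_wK_w-\mu D\ge I^-\sum_wv_w+2\mu\sigma. \tag{7}$$

Mixing each $Q_i$ with a vanishing amount of $P$ does not increase $K_w$. So (7) extends to all of $\mathcal P_P^M$, with $0\cdot\infty=0$.

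Taking every $Q_i=Q^*$ shows that the $v_w$ are not all zero. Rescale so that $\sum_wv_w=\kappa'$, and set $a(w)=v_w/(mP(w))$. Then $mP[a]=\kappa'<\kappa$. Moreover, (7) gives $\sum_i\Gamma_i>1+\mu\sigma$, where

$$\Gamma_i=\min_{Q\in\mathcal P_P}\Big\{\sum_wP(w)a(w)\,\mathrm{kl}(P_w,Q_w)-\mu\lambda_iQ[g]\Big\}.$$

**Step 2: The test.** For $Q\in\mathcal P$, let

$$\Phi_i(h,b;Q)=P[a\ln b-h]-Q[\mu\lambda_ig-h+a(b-1)].$$

If $Q\notin\mathcal P_P$, the supremum over $h$ is infinite. If $Q\in\mathcal P_P$, the terms in $h$ cancel. The identity

$$\sup_{b>0}\{p\ln b-q(b-1)\}=p\ln(p/q)-p+q$$

then shows that the supremum over $b$ is the expression minimized in $\Gamma_i$. By Lemma A.1(d), $\sup_{h,b}\min_{Q\in\mathcal P}\Phi_i=\Gamma_i$.

Choose $(h_i,b_i)$ with $\sum_i\min_Q\Phi_i>1+\mu\sigma$. Adding a constant to $h_i$ does not change $\Phi_i$, so we may assume

$$\max_{Q\in\mathcal P}Q[\mu\lambda_ig-h_i+a(b_i-1)]=0.$$

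Then $\sum_iP[a\ln b_i-h_i]>1+\mu\sigma$. Choose a rational $\tau$ strictly between these two numbers. Increase each $h_i$ slightly, so that every inequality in (3) and (4) is strict. Finally, approximate all parameters by rationals. ∎

## A.3. Lemmas and Proof for FAR Control

**Lemma A.5** (Tests). *The index $k_0$ of the $r$-th plan can be chosen so that the following hold.*

*(a) $t_{k+1}-t_k\le\frac23\gamma t_k$ for all $k\ge k_0$.*

*(b) Against every attacker, the probability that some test $k$ of this plan passes while $S_{t_k}<\gamma t_k$ is at most $\rho2^{-r-1}$.*

*Proof.* All asymptotic terms here are deterministic and depend only on the plan. Part (a) holds because $t_{k+1}-t_k\sim\gamma t_k/2$.

For round $t$ in slab $j$, of age $i$ in window $k$, consider the factor

$$\exp\big(s_j(\mu\lambda_ig-h_i)\big)\,b_i^{\xi_t},$$

evaluated at $(W_t,\delta_t)$. Replace it by zero if the plan is inactive in that round. For large $k$ we have $s_ja\le1$. By (3), the conditional mean of the factor is at most

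$$1+s_jQ_t[\mu\lambda_ig-h_i+a(b_i-1)]+O(s_j^2)\le1+O(s_j^2).$$

The sum of $s_j^2$ over the rounds of the window tends to zero. So the product $\Pi_k$ of these factors has mean at most $1+o(1)$.

We have $s_j\lambda_i=(1+o(1))\ln k/t_k$. If the plan is active throughout the window, it follows that

$$\ln\Pi_k=Y_k+\frac{\mu\ln k}{t_k}\sum_{t\in\text{window }k}g_t+o(\ln k).$$

If $S_{t_k}<\gamma t_k$, the sum is at least $-\gamma t_k-t_{k-M}=-(\sigma+o(1))t_k$.

Put $2\nu=\tau-1-\mu\sigma>0$. A wrong pass forces $\ln\Pi_k\ge(1+2\nu-o(1))\ln k$. By Markov's inequality, this has probability at most $k^{-1-\nu}$ for large $k$. Choose $k_0$ so that the tail of this series is at most $\rho2^{-r-1}$. ∎

Call block $n$ *accurate* if $\hat S$ is within $\epsilon_nd$ of the increment of $S$ over the block.

**Lemma A.6** (Ledger). *Against every attacker, all blocks are accurate with probability at least $1-\rho/2$. In addition, the following hold almost surely.*

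*(a) Block $n$ requests at most $2c_n$ audits, for all large $n$.*

*(b) Let $s\le t$ be ends of ledger steps with no free step between them. Then $U_t\ge U_s+S_t-S_s-o(t)$, uniformly in $s$.*

*Proof.* Condition on the start of block $n$. If $p=1$, the estimate is exact. Otherwise its error is a sum of $d$ martingale differences. Each is bounded by $1/p$ and has conditional variance at most $1/p$. By Lemma A.1(a), the block is inaccurate with probability at most

$$2\exp(-\epsilon_n^2c_n/3)=\frac{\rho}{4n^2}.$$

These probabilities sum to less than $\rho/2$.

By the Chernoff bound, the block requests more than $2c_n$ audits with probability at most $e^{-c_n/3}$. This is summable, which proves (a).

For (b), a review step raises $U$ by at least the increment of $S$. An accurate block does the same up to a loss of $2\epsilon_nd$. Since $\epsilon_n\to0$, these losses total $o(t)$ by time $t$. Almost surely only finitely many blocks are inaccurate, and they contribute a bounded amount. ∎

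*Proof of Theorem 5.5.* By Lemmas A.5 and A.6, with probability at least $1-\rho$ no test passes wrongly and every block is accurate. On this event we show by induction that $\tilde S\ge0$ in every round, and that $U\le\tilde S$ at the end of every step.

- After a free step, $\tilde S_{t+1}\ge S_{t+1}\ge\gamma t_k-(t+1-t_k)=U\ge\gamma t_k/3$.
- A review step adds the same nonnegative amount to $U$ and $\tilde S$.
- During a block, $\tilde S$ falls by at most $d\le U$, so it stays nonnegative. Accuracy then gives $U\le\tilde S$ at the end of the block.

This proves (1). The statement about benign inputs follows from the acceptance rule. ∎

## A.4. The Hidden Attacker

Assume the hypotheses of Theorem 5.6(iii). Fix $I^+>I$ and $c\in(0,1/4)$, and take $m,M,Q_1,\dots,Q_M$ as in (6). Let $Q_t^k$ equal $Q_i$ if round $t$ has age $i$ in window $k$, and equal $P$ if $t$ lies outside that window.

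By Assumption 5.3, there is $\bar\omega\in(0,1)$ such that

$$\frac{P-\omega Q}{1-\omega}\in\mathcal P_P\qquad\text{for all }Q\in\mathcal P_P\text{ and }0\le\omega\le\bar\omega. \tag{8}$$

By (8) and (6), each $Q_i$ has the same support as $P$. Define

$$\Lambda_t^k=\prod_{s\le t,\ s\text{ audited}}\frac{Q_s^k(\delta_s\mid W_s)}{P(\delta_s\mid W_s)},\qquad \Lambda^k=\Lambda^k_{t_k}.$$

Fix an integer $H\ge2M/c$. *Stage* $n$ consists of slabs $(n-1)H+1,\dots,nH$. Let $\mathcal K_n$ be the set of windows contained in it, and let $p_n=\bar\omega n^{-c/4}/H$.

At the start of stage $n$, the attacker privately draws $Z_n$. It equals each $k\in\mathcal K_n$ with probability $p_n$, and equals $0$ otherwise. During the stage, put

$$\omega_t^k=p_n\Lambda_t^k,\qquad \omega_t=\sum_{k\in\mathcal K_n}\omega_t^k.$$

In round $t$, the attacker plays $Q_t^k$ if $Z_n=k$. If $Z_n=0$, it plays the compensating law

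$$Q_t^0=\frac{P-\sum_{k\in\mathcal K_n}\omega_{t-1}^kQ_t^k}{1-\omega_{t-1}}.$$

As soon as $\omega_t>\bar\omega$, the stage is *aborted*. The weights are then frozen, and the attacker plays $P$ until the stage ends. By (8), every law played lies in $\mathcal P_P$.

The defender's *view* consists of its own randomness, the cells, and the audited labels.

**Lemma A.7.** *For every rule, the view has the same law under this attacker as under i.i.d. $P$. Given the entire view, the $Z_n$ are independent. The conditional probability that $Z_n=k$ is the value of $\omega^k$ at the end of stage $n$.*

*Proof.* All laws played have the same cell marginal. So only audited labels contribute to the likelihood ratio of the view against $P$.

For $Z_n=k$, the prior probability times the likelihood ratio of stage $n$ equals $\omega^k_{\rm end}$. For $Z_n=0$, an audited round before any abort contributes

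$$\frac{Q_t^0(\delta_t\mid W_t)}{P(\delta_t\mid W_t)}=\frac{1-\omega_t}{1-\omega_{t-1}} .$$

The product telescopes, and the prior probability is $1-\omega_{\rm start}$. So the prior times the likelihood ratio equals $1-\omega_{\rm end}$.

These quantities sum to one over the values of $Z_n$. The joint density of the view and $(Z_1,\dots,Z_n)$ over the first $n$ stages is their product. This proves both claims for any finite number of stages, and hence for the entire view. ∎

## A.5. The Proof of the Main Theorem

**Part (i).** Let

$$r_t=\sqrt{\frac{\ln\big(4(|\mathcal W|+1)t^2/\rho\big)}{2t}}.$$

By convexity, $\bar Q_t=t^{-1}\sum_{s\le t}Q_s$ lies in $\mathcal P$. By the Azuma–Hoeffding inequality, the following holds with probability at least $1-\rho$. At all times, the empirical means of $g$ and of each cell indicator are within $r_t$ of their means under $\bar Q_t$.

Let $G_t$ be the maximum of $Q[g]$ over those $Q\in\mathcal P$ whose cell masses are within $r_t$ of the empirical ones. Set $G_t=1$ if there is no such $Q$. On the event above, $S_t\ge-t(G_t+r_t)$.

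Audit round $1$. Audit round $t+1$ unless $-t(G_t+r_t)\ge1$. With the acceptance rule of Section 4.2, this is safe.

Under i.i.d. $P$, the Borel–Cantelli lemma shows that $P$ is eventually among the laws defining $G_t$. Compactness then gives $\limsup G_t\le G(P)<0$. So auditing stops almost surely.

**Part (ii).** Lemma A.3 gives $0<I<\infty$. We work on the event that $A_t=A$ eventually.

*Step 1: The active plan settles.* The exploration samples are i.i.d. from $P$. By Hoeffding's inequality, almost surely $P\in\mathcal C_n$ for all large $n$. The diameter of $\mathcal C_n$ tends to zero, and validity is an open condition. So the active plan is eventually the first plan of least budget among those with set $A$ that are valid at $P$. By Lemma A.4, its budget satisfies $\kappa\le1/I+\varepsilon$.

*Step 2: Audits by the plan and by exploration.* The variables $\xi_t$ and $Y_k$ are defined for every plan, whether or not it is active. There are countably many plans, so it suffices to prove almost sure statements for a fixed valid plan.

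Slab $j$ contains $P[a]\ln j$ requests in expectation, for large $j$. There are $m\ln T+O(1)$ slabs up to time $T$. By the strong law for independent Bernoulli variables, the plan requests

$$(mP[a]+o(1))\ln T\ln\ln T$$

audits, and $mP[a]<\kappa$. Exploration requests $O(\ln T)$.

*Step 3: Failed tests are rare.* The statistic $Y_k$ is a sum of independent, uniformly bounded terms with total variance $O(\ln k)$. By (4), its mean exceeds $\tau\ln k$ by a positive multiple of $\ln k$ for large $k$. Lemma A.1(a) gives $\Pr(Y_k<\tau\ln k)=O(k^{-c'})$ for some $c'\in(0,1)$. By Lemma A.2, only $O((\ln T)^{1-c'/2})$ tests fail by time $T$.

*Step 4: Audits by the ledger.* A free step of the final plan that ends at time $s$ leaves $U_s\ge\gamma t_k/3$. This is at least a fixed positive multiple of $s$. Also $S_t-S_s=\Delta(t-s)+o(t)$, uniformly in $s\le t$.

Apply Lemma A.6(b) from the most recent free step, or from time $0$ if there was none. It gives $\liminf U_t/t>0$ along the ends of steps. So review steps eventually stop, and a block starting at time $t$ has length at least a fixed positive multiple of $t$.

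A late block can start in $[t_k,t_{k+1})$ only if test $k$ failed. Each such interval contains $O(1)$ block starts. Hence there are $O((\ln T)^{1-c'/2})$ blocks by time $T$. By Lemma A.6(a), each requests $O((\ln\ln T)^3)$ audits, for a total of $o(\ln T)$.

Adding the three sources gives the bound on $N_T$. The algorithm departs from the base filter only in audited rounds, so it follows $A$.

**Part (iii).** Use the construction of Section A.4. Let $E$ be the event that the rule follows $A$ and

$$\liminf_{T\to\infty}\frac{N_T}{\ln T\ln\ln T}<\frac{1-4c}{I^+}.$$

This event is determined by the view. Steps 1–3 are under i.i.d. $P$.

*Step 1: Many windows are lightly audited.* Let $D_k$ be the sum of $\mathrm{kl}(P_{W_t},Q^k_{t,W_t})$ over the audited rounds of window $k$. A round has each age in at most one window. So (6) gives

$$\sum_{M\le k\le K}D_k\le mI^+N_{t_K}. \tag{9}$$

On $E$, the right side is at most $(1-3c)K\ln K$ for infinitely many $K$. For each such $K$, at most $(1-c)K$ windows have $D_k>(1-2c)\ln K$. So at least $cK-M$ windows $k\le K$ satisfy

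$$D_k\le(1-2c)\ln K. \tag{10}$$

*Step 2: Few windows are lost.* Fix $i$ and $w$, and let $X=\ln\big(P(\delta\mid w)/Q_i(\delta\mid w)\big)$ with $\delta\sim P(\cdot\mid w)$. Either $X=0$, or $X$ is bounded with positive mean. There are finitely many pairs $(i,w)$. So some $\eta\in(0,1)$ satisfies

$$\mathbb E\exp\big(\eta(X-(1+c)\mathbb EX)\big)\le1$$

for all of them. Hence $\exp\big(\eta(-\ln\Lambda^k-(1+c)D_k)\big)$ has mean at most one. By Markov's inequality and Lemma A.2, almost surely all but $o(K)$ windows $k\le K$ satisfy

$$-\ln\Lambda^k\le(1+c)D_k+\tfrac c2\ln k. \tag{11}$$

Within stage $n$, $\omega_t$ is a nonnegative martingale that starts at a value of at most $\bar\omega n^{-c/4}$. By Lemma A.1(b), the stage is aborted with probability at most $n^{-c/4}$. By Lemma A.2, almost surely only $o(K)$ windows $k\le K$ lie in aborted stages.

Finally, at most $MK/H+O(1)\le cK/2+O(1)$ windows $k\le K$ are not contained in a single stage.

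*Step 3: The posterior attack probabilities have an infinite sum.* Almost surely on $E$, for infinitely many $K$, at least $cK/3$ windows $k\le K$ satisfy (10) and (11) and lie in a stage that is not aborted. Each of them has $\Lambda^k\ge K^{-1+c/2}$ and $p_n\ge\bar\omega K^{-c/4}/H$. Their final weights therefore sum to at least $c\bar\omega K^{c/4}/(3H)$. Letting $K\to\infty$ gives

$$\sum_{n\text{ not aborted}}\ \sum_{k\in\mathcal K_n}p_n\Lambda^k=\infty\qquad\text{almost surely on }E. \tag{12}$$

*Step 4: The attack succeeds.* Now run the rule against the hidden attacker. By Lemma A.7, $E$ has the same probability and (12) still holds. Apply the second Borel–Cantelli lemma conditionally on the view. Almost surely on $E$, there are infinitely many stages that are not aborted and have $Z_n\ne0$.

In such a stage, with $Z_n=k$, the attacker plays $Q_t^k$ throughout window $k$. Earlier rounds contribute at least $-t_{k-M}$ to the sum of the conditional means of $g$. By (6), that sum up to time $t_k$ is at least $(\zeta-o(1))t_k$. The strong law for bounded martingale differences gives

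$$\sum_{t\le t_k}g(W_t,\delta_t)\ge(\zeta-o(1))t_k .$$

Each departure from $A$ changes $V_T-\alpha R_T$ by at most one. Since the rule follows $A$ on $E$, we get $V_{t_k}>\alpha R_{t_k}$ for infinitely many $k$.

So the bound in (1) is violated almost surely on $E$, and safety gives $\Pr(E)\le\rho$. As $c\downarrow0$ and $I^+\downarrow I$, the events $E$ increase to the event in (iii). ∎

# B. Arbitrary Streams and Stored Inputs

This appendix proves Theorem 5.8.

**Part (i).** Safety follows from the proof of Theorem 5.5. There are no free steps, so Lemma A.6(b) gives $U_t\ge S_t-o(t)$. If $\liminf S_t/t>0$, review steps eventually stop and block lengths grow geometrically. There are then $O(\ln T)$ blocks. By Lemma A.6(a), each costs $O((\ln\ln T)^3)$ audits.

**Part (ii).** *The rule.* Audit round $1$ and use the acceptance rule of Section 4.2. Proceed in regimes $j=1,2,\dots$, with $\gamma_j=j^{-1/8}$. The first checkpoint is at $t=1$.

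At a checkpoint $t$, repeatedly draw a uniform past round and audit it. Let $X\in[-1,1]$ be that round's increment of $\tilde S$, so that $\mathbb EX=\tilde S_t/t$. The checkpoint *succeeds* when the product of the factors $1+\gamma_j(X-\gamma_j)/8$ reaches $2j^2/\rho$.

Each checkpoint adds $j$ draws to the regime's allowance, and unused draws carry over within the regime. After a success, pass $\lfloor\gamma_jt\rfloor$ rounds without audits. If the allowance runs out first, move to regime $j+1$. In either case, audit one more round and then hold the next checkpoint.

*Safety.* Consider the first checkpoint of regime $j$ at which $\tilde S_t<\gamma_jt$. By Lemma A.1(b), it succeeds with probability at most $\rho/(2j^2)$. Otherwise the regime ends there. Summing over $j$, with probability at least $1-\rho$ every success certifies slack that is really present. On that event $\tilde S$ stays nonnegative.

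*Cost.* Suppose $\tilde S_t\ge2\gamma_jt$ at a checkpoint. Use $\ln(1+x)\ge x-x^2$ for $|x|\le1/4$. The logarithm of each factor then has mean at least $\gamma_j^2/16$ and absolute value at most $\gamma_j/2$. Let $n$ be the number of draws needed for success. Hoeffding's inequality gives

$$\Pr(n>z)\le e^{-z\gamma_j^2/512}\qquad\text{for integers }z\ge32\gamma_j^{-2}\ln(2j^2/\rho).$$

Thus $\mathbb En^2=O(j^{1/2}\ln^2j)$, conditionally on the past.

Let $n_i$ be this number at the $i$-th checkpoint of regime $j$. Set $n_i=0$ if that checkpoint does not occur or has $\tilde S_t<2\gamma_jt$. For large $j$, the conditional mean of $n_i$ is at most $j/2$. Kolmogorov's maximal inequality for martingales, applied over dyadic ranges of $r$, gives

$$\Pr\big(n_1+\dots+n_r>jr\text{ for some }r\big)=O(j^{-3/2}\ln^2j).$$

This is summable, so almost surely the event fails for all large $j$.

Regime $j$ starts at a time $t\ge j$. On $\{\liminf S_t/t>0\}$, every checkpoint of a sufficiently late regime therefore has $\tilde S_t\ge2\gamma_jt$. Hence some regime never ends. It holds $O(\ln T)$ checkpoints by time $T$, at an average cost of at most $j+1$ audits each.

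**Part (iii).** Take $I^+>I$ and the laws in (6). These do not require Assumption 5.3. Let $\Pr_k$ be the law of the stream under the fixed sequence $(Q_t^k)_{t\ge1}$ defined in Section A.4. Let $E_k$ be the event that the rule departs from $A$ at most $\zeta t_k/3$ times up to time $t_k$. Under i.i.d. $P$, we have $\Pr(E_k)\to1$.

Under $\Pr_k$, the sum $\sum_{t\le t_k}g(W_t,\delta_t)$ is at least $2\zeta t_k/3$ with probability tending to one. Together with $E_k$, this forces $V_{t_k}/R_{t_k}\ge\alpha+\zeta/3$. Hence $\Pr_k(E_k)\le q+o(1)$. Here $q=\rho$ under (1), and $q=\alpha/(\alpha+\zeta/3)<1$ under the weaker criterion.

Define $D_k$ as in Section A.5, counting each input audited by time $t_k$ once. By the chain rule, $\mathbb ED_k$ is the relative entropy of the view up to time $t_k$ under $P$ with respect to its law under $\Pr_k$. Data processing gives

$$\mathbb ED_k\ge\mathrm{kl}\big(\Pr(E_k),\Pr{}_k(E_k)\big)\ge\ln(1/q)-o(1).$$

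Sum over $k\le K$ and use (9), with $K=m\ln T+O(1)$. This yields

$$\liminf_{T\to\infty}\frac{\mathbb EN_T}{\ln T}\ge\frac{\ln(1/q)}{I^+}.$$

For $q=\rho$, let $I^+\downarrow I$. ∎
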